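\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Scale-Free $\delta$-Level Coherent Output Synchronization of
Minimum-Phase Agents with Bounded Disturbances:\\
A Short Proof and a Corrected Adaptation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stoorvogel, Saberi and Nojavanzadeh study adaptive protocols that bring
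the output disagreement of identical linear agents below a prescribed
level $\delta$, on every directed graph and for all bounded
disturbances. We give a short, self-contained proof of their
solvability theorems. The agents are stabilizable and minimum-phase. In
the noncollaborative case they are also detectable and left-invertible
of relative degree one, with matched disturbances. In the collaborative
case they are observable and right-invertible. The proof rests on an
$\ell_1$ estimate that holds however unequal the gains are, and on
differentiating the closed loop once. Counterexamples show that the
original explicit designs need two corrections: an exponent in a
threshold, and the signal that drives one adaptive gain. The corrected
collaborative protocol needs neither uniform rank nor a precompensator.
\end{abstract}

\section{Introduction}

A multi-agent system (MAS) synchronizes when its agents, each measuring
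only differences with its neighbors, come to follow a common
trajectory; see \cite{book,wu}. A protocol is called scale-free if it
is designed from the agent model alone, so that one design serves
networks of every size and shape.

Persistent disturbances generally rule out exact agreement. Almost
synchronization \cite{peymani,book} makes the gain from disturbance to
disagreement small, but the resulting error still depends on the graph
and on the size of the disturbance. For a single plant, a prescribed
error level can be reached without knowing this size, by raising a gain
until the error stays in a dead zone. This is $\lambda$-tracking
\cite{ilchmann}. Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{NLSS}
used such an adaptation for state synchronization on arbitrary directed
graphs. Stoorvogel, Saberi and Nojavanzadeh \cite{SSN} then treated
output synchronization, with a noncollaborative protocol (their
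Theorem~1) and with collaborative protocols (their Theorems~2 and~3).

The main task is to show that the gains, one or two per agent, stay
bounded. The proofs in \cite{NLSS,SSN}, the only ones we know of, are
long for two reasons.
\begin{itemize}
\item \emph{Unequal gains.} The gains may grow at very different rates.
  They are therefore sorted anew on every unit time interval, the
  resulting jumps are estimated, and an induction is run over a nested
  family of Lyapunov functions
  (\cite[Lemma~3]{NLSS}, \cite[Lemma~6]{SSN}).
\item \emph{Higher relative degree.} For the collaborative feedback,
  pointwise bounds are derived from the special coordinate basis,
  two-sided asymptotics of a Riccati equation and the
  Gagliardo--Nirenberg inequality. This argument needs uniform rank,
  which is obtained in general by a precompensator.
\end{itemize}
None of these steps is used here. The paper makes three contributions.
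\begin{enumerate}
\item One lemma handles both the noncollaborative protocol and the
  collaborative observer. Within a strongly connected set of agents,
  the coupling cannot increase a weighted $\ell_1$ norm of the
  disagreement, whatever the positive gains are. This replaces the
  sorting and the induction.
\item The collaborative feedback is handled by one Lyapunov function.
  The signal that perturbs this loop comes from the observer and is
  Lipschitz, so the same energy estimate applies to the state and to
  its derivative. This gives a pointwise bound without any information
  on relative degrees.
\item The solvability assertions of Theorems 1--3 of \cite{SSN} are
  proved under their original hypotheses
  (Assumptions~\ref{ass1} and~\ref{ass2} below). The accompanying
  claims about explicit protocols are false as printed, as
  Section~\ref{sec:ex} shows, and we prove corrected versions
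  (Remarks~\ref{rem1} and~\ref{rem2}). For the corrected collaborative
  protocol uniform rank is unnecessary, which is what \cite{SSN}
  conjectures for the printed one.
\end{enumerate}

Several ingredients are borrowed. Apart from the corrections, the
protocols are those of \cite{SSN}. The quadratic function with inverse
gains in Step~2 of Lemma~\ref{lem:rho} comes from \cite[Lemma~2]{NLSS}
and \cite[Lemma~5]{SSN}. From \cite{SSN} we also take the function
$V(z)$ in Lemma~\ref{lem:alpha}, the idea of following the largest
gain, and the use of a one-sided derivative bound to pass from mean to
pointwise convergence. Lyapunov functions weighted by adaptive gains
appear earlier in \cite{li}. The $\ell_1$ estimate is the familiar
contraction property of Markov chains. Sun, Rantzer, Li and Robertsson
\cite[Theorem~4]{sun} use it with diagonal high gains, for nonsingular
coupling matrices and without disturbances.

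\subsection*{Preliminaries on graph theory and notation}

A weighted directed graph on $\{1,\dots,N\}$ is given by numbers
$a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means an edge from $j$
to $i$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_ja_{ij}$ and
$\ell_{ij}=-a_{ij}$ for $i\neq j$. Every nonempty graph has a
\emph{basic bi-component}, that is, a strongly connected component
which no edge enters. The Laplacian of a strongly connected graph has a
left null vector with positive entries, by the Perron--Frobenius
theorem.

For every graph, $\tilde L=I+L$ is invertible and $\tilde L^{-1}$ is
nonnegative with row sums one. Indeed, $(Lx)_i\le0$ at a smallest entry
$x_i$ of a vector $x$, so $\tilde Lx\ge0$ implies $x\ge0$; and
$\tilde L\mathbf 1=\mathbf 1$.

Matrices indexed by agents act blockwise on stacked vectors, as in
$(Lx)_i=\sum_j\ell_{ij}x_j$. We write $\|\cdot\|$ for the Euclidean
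norm and its induced norm, and $s_+=\max\{s,0\}$. The letter $c$ denotes
a constant that may change from line to line. It may depend on the
graph and on the solution, but not on time. For signals on a half-line,
\[
  \cB=\Big\{q:\ \sup_t\int_t^{t+1}\|q\|^2<\infty\Big\},\qquad
  \cB_0=\Big\{q\in\cB:\ \lim_{t\to\infty}\int_t^{t+1}\|q\|^2=0\Big\}.
\]
Two elementary facts about these classes are proved in
Lemma~\ref{lem:scalar} in the appendix.

\section{Problem formulation}

The agents and their measurements are
\begin{equation}\label{agent}
  \dot x_i=Ax_i+Bu_i+Ew_i,\qquad y_i=Cx_i,\qquad
  \zeta_i=\sum_{j=1}^N\ell_{ij}y_j,\qquad i=1,\dots,N,
\end{equation}
with inputs $u_i$ and measurable disturbances $w_i$. The following
notions are those of \cite{SSN}.

\begin{definition}
Given $\delta>0$, the MAS achieves \emph{$\delta$-level coherent output
synchronization} if, along every solution with bounded disturbances,
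$\|\zeta_i(t)\|\le\delta$ for all $i$ and all sufficiently large $t$.
\end{definition}

As in the proofs of \cite{SSN}, the time from which the bound holds
depends on the solution.

\begin{problem}[Noncollaborative]\label{prob1}
From $(A,B,C)$ and $\delta$ alone, construct a protocol
$\dot x_{i,c}=f(x_{i,c},\zeta_i)$, $u_i=g(x_{i,c},\zeta_i)$ that
achieves $\delta$-level coherent output synchronization for every $N$
and every directed graph.
\end{problem}

A collaborative protocol also exchanges a part $\hat x_i$ of its state
over the same graph, so that agent $i$ knows
$\tilde\zeta_i=\sum_j\ell_{ij}\hat x_j$.

\begin{problem}[Collaborative]\label{prob2}
Solve Problem~\ref{prob1} with $f$ and $g$ allowed to depend on
$\tilde\zeta_i$, and with the further requirement that
$\|C\tilde\zeta_i(t)\|\le\delta$ for all $i$ and all sufficiently large
$t$.
\end{problem}

The adaptation laws below jump at the edge of a dead zone. By a
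solution we mean a locally absolutely continuous function that
satisfies the equations almost everywhere, where on such an edge the
rate of a gain may take any value between its two one-sided values.
This includes Carath\'eodory and Filippov solutions. Such solutions
exist locally and can be continued while they stay bounded
\cite{filippov}. Our results hold for all of them, and differential
inequalities are meant almost everywhere.

\section{Noncollaborative protocol design}

\begin{assumption}\label{ass1}\mbox{}
\begin{enumerate}
\item $(A,B)$ is stabilizable, $(C,A)$ is detectable, and
  $\im E\subset\im B$.
\item $(A,B,C)$ is minimum-phase and left-invertible of relative degree
  one, so that $CB$ has full column rank.
\item Each $w_i$ is bounded.
\end{enumerate}
\end{assumption}

\begin{tcolorbox}[breakable,colback=white]
Since $CB$ has full column rank, there are invertible $S$, $T$ and
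$B_2$ with
\[
  \tilde A=SAS^{-1}=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},
  \quad \tilde B=SB=\begin{pmatrix}0\\B_2\end{pmatrix},\quad
  TCS^{-1}=\begin{pmatrix}C_1&0\\0&I\end{pmatrix}.
\]
Split $T\zeta_i$ accordingly into $\zeta_{1i}$ and $\zeta_{2i}$. An
unobservable eigenvalue of $(C_1,A_{11})$ is an invariant zero of the
agent, so there is $H_1$ with $A_{11}+H_1C_1$ Hurwitz. Take $P>0$ and
$d$ with
\begin{equation}\label{d1}
  \tilde A\T P+P\tilde A-P\tilde B\tilde B\T P+I=0,\qquad
  0<d<\|CS^{-1}\|^{-2}\,\delta^2\lambda_{\min}(P).
\end{equation}
With $K=\tilde B\T P$, the protocol is
\begin{equation}\label{prot1}
\begin{aligned}
  \dot{\hat\xi}_{1i}&=A_{11}\hat\xi_{1i}+A_{12}\zeta_{2i}
     +H_1(C_1\hat\xi_{1i}-\zeta_{1i}), &
  \hat\xi_i&=\begin{pmatrix}\hat\xi_{1i}\\ \zeta_{2i}\end{pmatrix},\\
  \dot\rho_i&=\begin{cases}\|K\hat\xi_i\|^2&\text{if }
     \hat\xi_i\T P\hat\xi_i\ge d,\\0&\text{otherwise,}\end{cases} &
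  u_i&=-\rho_iK\hat\xi_i.
\end{aligned}
\end{equation}
\end{tcolorbox}

\begin{remark}\label{rem1}
This is protocol (12) of \cite{SSN}. The bound on $d$ is printed there
with $\|CS^{-1}\|^{-1}$ in place of $\|CS^{-1}\|^{-2}$. If
$\|CS^{-1}\|\le1$, then \eqref{d1} contains the whole printed range.
Otherwise the printed range can be too large; see
Section~\ref{sec:ex1}.
\end{remark}

\begin{theorem}\label{thm1}
Under Assumption~\ref{ass1}, Problem~\ref{prob1} is solvable for every
$\delta>0$. Protocol \eqref{prot1} solves it for every $d$ as in
\eqref{d1} and all initial conditions. Solutions exist for all
$t\ge0$, and the gains $\rho_i$ are bounded.
\end{theorem}

The proof uses the following lemma, which will also serve in
Section~\ref{sec:col}.

\begin{lemma}\label{lem:rho}
Let $A$, $K$, $P>0$ and $\eta>0$ satisfy $A\T P+PA\le K\T K-\eta P$,
and put $G=P^{-1}K\T$. Suppose that, on $[0,t_*)$,
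\begin{gather}
  \dot x_i=Ax_i-\rho_iGK\xi_i+f_i,\qquad \xi_i=(Lx)_i+e_i,\label{core}\\
  0\le\dot\rho_i\le\|K\xi_i\|^2\le\dot\rho_i+c,\label{gain}
\end{gather}
where $f_i$ is bounded and $e_i\in C^1[0,\infty)$ with
$e_i,\dot e_i\to0$. If $t_*<\infty$, then all $\rho_i$ and $x_i$ are
bounded. If $t_*=\infty$, then one of the following holds.
\begin{enumerate}
\item[(i)] All $\rho_i$, $\xi_i$ and $\dot\xi_i$ are bounded.
\item[(ii)] Some agent has $\rho_i\to\infty$ and $K\xi_i\to0$. If all
  $f_j$ take values in $\im G$, this agent also has $\xi_i\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose state coordinates in which $P=I$ and $K\T K$ is diagonal. Then
$GK=K\T K=\Lambda=\diag(\lambda_k)\ge0$ and $A+A\T\le\Lambda-\eta I$.
By \eqref{core},
\begin{equation}\label{xi}
  \dot\xi_i=A\xi_i-\Lambda\sum_j\ell_{ij}\rho_j\xi_j+r_i,\qquad
  r_i=(Lf)_i+\dot e_i-Ae_i,
\end{equation}
and $r_i$ is bounded. If $\rho_j$ is bounded, then \eqref{gain} gives
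$\Lambda\xi_j\in\cB$. (For $t_*<\infty$, read $\cB$ as $L_2[0,t_*)$.)

Suppose first that all gains are bounded. Then \eqref{core} is linear
with bounded coefficients, which settles the case $t_*<\infty$. If
$t_*=\infty$, then $\dot\xi_i-(A-\Lambda)\xi_i\in\cB$ and $A-\Lambda$
is Hurwitz. So all $\xi_i$ are bounded by Lemma~\ref{lem:scalar}(a),
and \eqref{xi} gives (i).

Suppose now that some gain is unbounded. Let $\cS$ be a basic
bi-component of the subgraph induced by the agents with unbounded gain.
Every edge entering $\cS$ comes from an agent with bounded gain, so
\begin{equation}\label{outside}
  \sum_{j\notin\cS}\ell_{ij}\rho_j\Lambda\xi_j\in\cB\qquad(i\in\cS).
\end{equation}
From now on, agent indices range over $\cS$ unless stated otherwise,
and we consider only times at which the gains in $\cS$ are at least
one. Put $M=[\ell_{ij}]_{i,j\in\cS}$ and
$b_i=\sum_{j\notin\cS}a_{ij}$. The matrix $M-\diag(b_i)$ is the
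Laplacian of a strongly connected graph, so there are $h_i>0$ with
\begin{equation}\label{h}
  \sum_ih_i\ell_{ij}=h_jb_j\ge0 .
\end{equation}

\emph{Step 1: an $\ell_1$ bound on the rate of increase.}
For each state coordinate $k$ let $W_k=\sum_ih_i|\xi_{ik}|$ and
$s_i=\sgn\xi_{ik}$, so that $\dot W_k=\sum_ih_is_i\dot\xi_{ik}$. Since
$\ell_{ij}\le0$ for $i\ne j$, we have
$s_i\ell_{ij}\xi_{jk}\ge\ell_{ij}|\xi_{jk}|$ for all $i,j$. Hence, by
\eqref{h},
\[
  \sum_{i,j}h_is_i\ell_{ij}\rho_j\xi_{jk}
  \ \ge\ \sum_jh_jb_j\rho_j|\xi_{jk}|\ \ge\ 0 .
\]
The terms of \eqref{xi} with unbounded gains can thus be dropped from
$\dot W_k$, and \eqref{outside} leaves
\begin{equation}\label{l1}
  \dot W_k\le c\sum_i\|\xi_i\|+q,\qquad q\in\cB.
\end{equation}
If $t_*$ were finite, Gronwall's inequality for $\sum_kW_k$ would bound
the $\xi_i$, and \eqref{gain} would bound the gains in $\cS$. Therefore
$t_*=\infty$.

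\emph{Step 2: convergence in the mean.}
For any vectors $v_i$, \eqref{h} gives
\begin{equation}\label{dir}
  2\sum_ih_iv_i\T(Mv)_i
  =\sum_{i,j}h_ia_{ij}\|v_i-v_j\|^2+2\sum_ih_ib_i\|v_i\|^2 .
\end{equation}
By strong connectivity, the first sum on the right controls all
differences $v_i-v_j$. So there is $\gamma>0$, depending only on the
graph and $\cS$, such that \eqref{dir} is at least $\gamma\|v\|^2$
whenever $b\ne0$ or $0$ is a convex combination of the $v_i$.

If $b\ne0$, then $M$ is invertible and we set
$\bar x=M^{-1}(Lx)_{\cS}$. If $b=0$, we set $\bar x_i=x_i-x_0$, where
$x_0$ is the average of the $x_i$ with weights $h_i/\rho_i$. In both
cases $(M\bar x)_i=\xi_i-e_i$ and, by \eqref{core} and \eqref{outside},
\[
  \dot{\bar x}_i=A\bar x_i-\rho_i\Lambda\xi_i+g_i+\omega,\qquad g_i\in\cB.
\]
Here $\omega=0$ in the first case. In the second,
$\omega=Ax_0-\dot x_0$ and $\sum_ih_i\rho_i^{-1}\bar x_i=0$. In either
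case $\omega$ does not contribute to the derivative of
$V=\sum_ih_i\rho_i^{-1}\|\bar x_i\|^2$, and the lower bound for
\eqref{dir} applies to $v_i=K\bar x_i$. As the gains increase to
infinity, for large $t$
\begin{align*}
  \dot V&\le-\eta V+\sum_i\frac{h_i}{\rho_i}
     \big(\|v_i\|^2+2\bar x_i\T g_i\big)
     -2\sum_ih_iv_i\T\big((Mv)_i+Ke_i\big)\\
  &\le-\frac\eta2V-\frac\gamma2\|v\|^2
     +c\sum_i\Big(\frac{\|g_i\|^2}{\rho_i}+\|e_i\|^2\Big).
\end{align*}
Lemma~\ref{lem:scalar}(a) gives $v\in\cB_0$, and so
$K\xi_i=(Mv)_i+Ke_i\in\cB_0$.

\emph{Step 3: pointwise convergence.}
Split $\xi_i$ into the part $\chi_i$ with $\lambda_k=0$ and the part
$\psi_i$ with $\lambda_k>0$. Step~2 says that $\psi_i\in\cB_0$. In the
corresponding block notation, \eqref{xi} gives
\begin{equation}\label{chi}
  \dot\chi_i=A_{00}\chi_i+A_{01}\psi_i+r_{0i},\qquad
  A_{00}+A_{00}\T\le-\eta I .
\end{equation}
Thus $\chi_i$ is bounded, and the right side of \eqref{l1} lies in
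$\cB$. For $\lambda_k>0$ we have $\int_t^{t+1}W_k\to0$, so $W_k\to0$ by
Lemma~\ref{lem:scalar}(b). That is, $K\xi_i\to0$. If all the $f_j$ of
the network take values in $\im G=\im\Lambda$, then $r_{0i}\to0$, and
\eqref{chi} gives $\chi_i\to0$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $e_i=\hat\xi_i-S(Lx)_i$. Its second block is zero and its first
block satisfies $\dot e_{1i}=(A_{11}+H_1C_1)e_{1i}$, so
$e_i,\dot e_i\to0$. Apply Lemma~\ref{lem:rho} to $\tilde A$, $Sx_i$ and
$\hat\xi_i$, with $G=\tilde B$, $\eta=1/\|P\|$ and
$f_i=SEw_i\in\im G$. Condition \eqref{gain} holds because the dead zone
is bounded. Solutions therefore exist for all time. Case (ii) is
impossible, since $\hat\xi_i\to0$ makes $\rho_i$ eventually constant.
So all $\rho_i$ and $\hat\xi_i$ are bounded.

It follows that
$\dot{\hat\xi}_i=\tilde A\hat\xi_i+\tilde Bv_i+\dot e_i-\tilde Ae_i$
with $v_i$ bounded. Hence $V_i=\hat\xi_i\T P\hat\xi_i$ satisfies
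\[
  \dot V_i\le-\eta V_i+\|K\hat\xi_i\|^2+c\|K\hat\xi_i\|+\sigma,
  \qquad 0\le\sigma(t)\to0 .
\]
Where $V_i>d$ we have $\|K\hat\xi_i\|^2=\dot\rho_i$. Thus
$W=(V_i-d)_+$ obeys
$\dot W\le-\eta W+\dot\rho_i+c\sqrt{\dot\rho_i}+\sigma$. Since
$\dot\rho_i$ is integrable, Lemma~\ref{lem:scalar}(a) gives $W\to0$.
Finally, $\zeta_i=CS^{-1}(\hat\xi_i-e_i)$, so
\[
  \limsup_{t\to\infty}\|\zeta_i\|^2
  \le\|CS^{-1}\|^2d/\lambda_{\min}(P)<\delta^2.\qedhere
\]
\end{proof}

\section{Collaborative protocol design}\label{sec:col}

\begin{assumption}\label{ass2}\mbox{}
\begin{enumerate}
\item $(A,B,C)$ is stabilizable, observable, right-invertible and
  minimum-phase.
\item Each $w_i$ is bounded.
\end{enumerate}
\end{assumption}

\begin{tcolorbox}[breakable,colback=white]
Take $\eta>0$, $Q>0$ and $d$ with
\begin{equation}\label{d2}
  AQ+QA\T-QC\T CQ+\eta Q=0,\qquad 0<4d<\delta^2 .
\end{equation}
For large $\eta$ one can take for $Q^{-1}$ the observability Gramian of
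$(C,-A-\frac\eta2I)$; see \cite{zhou}. Take $\eps>0$ so small that
$(A+\eps I,B,C)$ is still minimum-phase. For $\alpha>0$ let
$P_\alpha>0$ solve
\begin{equation}\label{are}
  A\T P_\alpha+P_\alpha A-\alpha P_\alpha BB\T P_\alpha
  +2\eps P_\alpha+C\T C=0 .
\end{equation}
Agent $i$ forms $\tilde e_i=C\tilde\zeta_i-\zeta_i$ and
$z_i=\hat x_i+\tilde\zeta_i$, and uses
\begin{align}
  \dot{\hat x}_i&=A\hat x_i+Bu_i-\rho_iQC\T\tilde e_i,\qquad
  u_i=-\alpha_iB\T P_{\alpha_i}z_i,\label{obs}\\
  \dot\rho_i&=\begin{cases}\|\tilde e_i\|^2&\text{if }
     \|\tilde e_i\|^2\ge d,\\0&\text{otherwise,}\end{cases}\label{rho}\\
  \dot\alpha_i&=\begin{cases}\min\{1,\|Cz_i\|^2\}&\text{if }
     \|Cz_i\|^2\ge d/4,\\0&\text{otherwise.}\end{cases}\label{alpha}
\end{align}
\end{tcolorbox}

\begin{remark}\label{rem2}
Only \eqref{alpha} differs from \cite{SSN}, whose law (20) is driven by
$C\tilde\zeta_i$ with threshold $d$. That law does not solve
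Problem~\ref{prob2}, even for single integrators; see
Section~\ref{sec:ex2}. The proof of \cite[Theorem~2]{SSN} assigns to
$\tilde\zeta$ the feedback term of equation \eqref{z} below, which
belongs to $z$. Law \eqref{alpha} adapts on the variable that actually
satisfies this equation.
\end{remark}

\begin{theorem}\label{thm2}
Under Assumption~\ref{ass2}, Problem~\ref{prob2} is solvable for every
$\delta>0$. Protocol \eqref{obs}--\eqref{alpha} solves it for every $d$
as in \eqref{d2} and all initial conditions with $\alpha_i(0)>0$.
Solutions exist for all $t\ge0$, and the gains $\rho_i$ and $\alpha_i$
are bounded.
\end{theorem}

Uniform rank is not assumed, so this covers the solvability assertions
of both Theorem~2 and Theorem~3 of \cite{SSN}. Put
$R_\alpha=\alpha P_\alpha$, and let a prime denote $d/d\alpha$. We need
only the following classical properties of \eqref{are}, which are
proved in Lemma~\ref{lem:ric}:
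\begin{equation}\label{ric}
  0\le R_\alpha'\le P_\alpha,\qquad
  P_\alpha\text{ decreases to }0\text{ as }\alpha\to\infty .
\end{equation}

\begin{lemma}\label{lem:alpha}
Let $\alpha_i(0)>0$ and $0\le\dot\alpha_i\le1$, let $f_i$ be bounded
and Lipschitz on $[0,\infty)$, and let
\begin{equation}\label{z}
  \dot z_i=Az_i-\sum_j\tilde\ell_{ij}BB\T R_{\alpha_j}z_j+f_i,
  \qquad[\tilde\ell_{ij}]=\tilde L=I+L .
\end{equation}
Then, with $\bar\alpha(t)=\max_j\alpha_j(t)$, for all $i$ and $t$
\begin{equation}\label{key}
  \alpha_i\big(\|Cz_i\|^2+z_i\T P_{\alpha_i}z_i
     +\dot z_i\T P_{\alpha_i}\dot z_i\big)
  \le c\,\bar\alpha\,\|P_{\bar\alpha}\| .
\end{equation}
\end{lemma}

\begin{proof}
The vector $h\T=\mathbf 1\T\tilde L^{-1}$ has positive entries. Let
$H=\diag(h_i)$. The symmetric matrix $H\tilde L+\tilde L\T H-H-I$ has
zero row sums and nonpositive off-diagonal entries, so
\begin{equation}\label{HL}
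  H\tilde L+\tilde L\T H\ge H+I .
\end{equation}
Define
\[
  V(q)=\sum_ih_iq_i\T R_{\alpha_i}q_i,\qquad
  Y(q)=\sum_ih_i\alpha_i\|Cq_i\|^2,\qquad
  \theta=\sum_i\frac{\dot\alpha_i}{\alpha_i},\qquad
  \alpha_0=\min_i\alpha_i(0).
\]
Consider a signal $q$ such that, with $\nu_i=B\T R_{\alpha_i}q_i$, some
signal $\mu$ and a bounded $g$,
\begin{equation}\label{q}
  \dot q_i=Aq_i+B\big(\tilde L(\mu-\nu)\big)_i+g_i .
\end{equation}
By \eqref{are} and \eqref{ric}, and then by \eqref{HL} and completing
two squares,
\begin{align}
  \tfrac{d}{dt}V(q)&\le(\theta-2\eps)V(q)-Y(q)+\nu\T H\nu
    +2\nu\T H\tilde L(\mu-\nu)+2\sum_ih_iq_i\T R_{\alpha_i}g_i\notag\\
  &\le(\theta-\eps)V(q)-Y(q)+\|H\tilde L\mu\|^2+c\|R_{\bar\alpha}\| .
  \label{energy}
\end{align}

The signal $q=z$ satisfies \eqref{q} with $\mu=0$ and $g=f$. The right
side of \eqref{z} is locally Lipschitz in time. Differentiating it, we
see that $q=\dot z$ also satisfies \eqref{q}, with $g=\dot f$ and
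$\mu_j=-\dot\alpha_jB\T R_{\alpha_j}'z_j$. For $\alpha\ge\alpha_0$,
\eqref{ric} gives
$(R_\alpha')^2\le\|P_\alpha\|P_\alpha
\le\alpha_0^{-1}\|P_{\alpha_0}\|R_\alpha$. Hence this $\mu$ satisfies
$\|H\tilde L\mu\|^2\le c_1V(z)$ for a constant $c_1$. Moreover,
\[
  \tfrac{d}{dt}Y(z)\le\theta Y(z)+Y(z)+Y(\dot z).
\]
Choose $\kappa>0$ with $\kappa c_1\le\eps/2$ and
$\kappa(1+\eps/2)\le1$, and put
\[
  U=V(z)+\kappa V(\dot z)+\kappa Y(z).
\]
Combine the last inequality with \eqref{energy} for $z$ and for
$\dot z$. The terms $Y(\dot z)$ cancel, and
\[
  \dot U\le(\theta-\eps/2)\,U+c\|R_{\bar\alpha}\| .
\]
Since $\dot\alpha_i\le1$, for $s\le t$ we have
\[
  \exp\int_s^t\theta=\prod_i\frac{\alpha_i(t)}{\alpha_i(s)}
  \le\Big(1+\frac{t-s}{\alpha_0}\Big)^N\le c\,e^{\eps(t-s)/4}.
\]
Also, $\|R_{\bar\alpha(t)}\|$ is positive and nondecreasing. Gronwall's
inequality now gives $U(t)\le c\|R_{\bar\alpha(t)}\|$, which implies
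\eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{The observer.} The errors $\hat x_i-x_i$ satisfy \eqref{core} and
\eqref{gain} with $P=Q^{-1}$, $K=C$, $f_i=-Ew_i$, $e_i=0$ and
$K\xi_i=\tilde e_i$. On a finite interval the $\rho_i$ are bounded by
Lemma~\ref{lem:rho} and the $\alpha_i$ by \eqref{alpha}. The remaining
equations are linear, so solutions exist for all time. Case (ii) of the
lemma is impossible, since $\tilde e_i\to0$ makes $\rho_i$ eventually
constant. Thus $\rho_i$, $\tilde e_i$, $\dot{\tilde e}_i$ and
$\dot\rho_i$ are bounded. The function $(\|\tilde e_i\|^2-d)_+$ is then
Lipschitz, and it is integrable because it is at most $\dot\rho_i$. By
Lemma~\ref{lem:scalar}(b),
\begin{equation}\label{etilde}
  \limsup_{t\to\infty}\|\tilde e_i\|\le\sqrt d .
\end{equation}

\emph{The feedback.} By \eqref{obs}, $z=\tilde L\hat x$ satisfies
\eqref{z} with $f_i=-\sum_j\tilde\ell_{ij}\rho_jQC\T\tilde e_j$, which
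we have just shown to be bounded and Lipschitz. By \eqref{key}, an
agent that currently has the largest gain satisfies
$\|Cz_i\|^2\le c\|P_{\bar\alpha}\|$. By \eqref{ric}, this is less than
$d/4$ once $\bar\alpha$ exceeds some fixed level. Above that level
$\bar\alpha$ has zero derivative, by \eqref{alpha}. So all $\alpha_i$
are bounded.

Now \eqref{key} shows that $z_i$ and $\dot z_i$ are bounded, because
$R_{\alpha_i}\ge R_{\alpha_i(0)}>0$. The function
$(\|Cz_i\|^2-d/4)_+$ is therefore Lipschitz and at most
$c\dot\alpha_i$. As before, $\limsup\|Cz_i\|\le\sqrt d/2$.

\emph{Coherence.} Each $\hat x_i=(\tilde L^{-1}z)_i$ is a convex
combination of the $z_j$. Since $\tilde\zeta_i=z_i-\hat x_i$ and
$\zeta_i=C\tilde\zeta_i-\tilde e_i$, we conclude with \eqref{etilde}
that
\[
  \limsup_{t\to\infty}\|C\tilde\zeta_i\|\le\sqrt d<\delta,\qquad
  \limsup_{t\to\infty}\|\zeta_i\|\le2\sqrt d<\delta.\qedhere
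\]
\end{proof}

\begin{remark}
The condition $\alpha_i(0)>0$ ensures that $P_{\alpha_i}$ is defined.
If $A+\eps I$ is Hurwitz, then $P_0$ exists and $\alpha_i(0)=0$ may be
allowed. An agent whose gain stays zero has $\|Cz_i\|^2\le d/4$ at all
times and contributes nothing to $V$, $Y$, $\nu$ or $\mu$. The proof
then applies from any time at which the other gains are positive, with
$\theta$ and $\alpha_0$ formed from those gains.
\end{remark}

\section{Numerical examples}\label{sec:ex}

The two examples below show that the printed designs of \cite{SSN} need
correction. Each is an exact solution that can be checked by
substitution, and neither touches the edge of a dead zone. Weights that
are not listed are zero.

\subsection{Noncollaborative protocol}\label{sec:ex1}

Let $A=0$, $B=E=1$, $C=4$, $S=1$ and $T=1/4$. Then $P=1$, and the
observer in \eqref{prot1} is absent. For $\delta=1$, condition (11) of
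\cite{SSN} admits every $d\in(0,1/4)$; take $d=1/5$. Let $N=2$ and
$a_{21}=1$. Then $x=w=(0,\frac13)$, $\rho=(1,1)$ is an equilibrium,
because $u_2=-\frac13$ and $\hat\xi_2^{\,2}=\frac19<d$. However,
$\zeta_2=\frac43>\delta$.

\subsection{Collaborative protocol}\label{sec:ex2}

Let $A=0$ and $B=C=E=1$. This agent satisfies Assumption~\ref{ass2} and
has uniform rank. Take $\delta=2$, $d=\frac12$, $\eta=Q=34$ and
$\eps=\frac34$, so that $P_1=2$. Use \eqref{obs} and \eqref{rho}
together with the printed law \cite[(20)]{SSN}, which is
$\dot\alpha_i=\min\{1,\tilde\zeta_i^2\}$ if $\tilde\zeta_i^2\ge d$ and
$\dot\alpha_i=0$ otherwise. Let $N=3$, $a_{21}=\frac1{16}$, $a_{32}=1$
and $w=(0,17,0)$. Consider
\[
  x=(0,16,12),\qquad\hat x=(0,8,4),\qquad\rho=(1,1,1),\qquad
  \alpha=(1,1,1+t).
\]
Then
\begin{gather*}
  \zeta=(0,1,-4),\qquad\tilde\zeta=(0,\tfrac12,-4),\qquad
  \tilde e=(0,-\tfrac12,0),\\
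  z=(0,\tfrac{17}2,0),\qquad u=(0,-17,0).
\end{gather*}
Thus $\dot x=u+w=0$ and $\dot{\hat x}=u-34\tilde e=0$, and both
adaptation laws hold. Along this solution $|\zeta_3|=4>\delta$ for all
time, and $\alpha_3\to\infty$. The feedback of agent~3 acts on $z_3$,
which is already zero, so raising its gain has no effect on
$\tilde\zeta_3$.

\appendix
\section*{Appendix}

Both lemmas are standard. We include proofs for completeness.

\begin{lemma}\label{lem:scalar}
Let $V\ge0$ be locally absolutely continuous on a half-line.
\begin{enumerate}
\item[(a)] Let $\dot V\le-\lambda V-\|p\|^2+\|q\|^2$ with $\lambda>0$.
  If $q\in\cB$, then $V$ is bounded. If $q\in\cB_0$, then $V\to0$ and
  $p\in\cB_0$. In particular, the state of a linear system with a
  Hurwitz matrix is bounded for inputs in $\cB$ and tends to zero for
  inputs in $\cB_0$.
\item[(b)] If $\int_t^{t+1}V\to0$ and $\dot V\le q$ with $q\in\cB$,
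  then $V\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0\le s\le1$ we have
$V(t+s)\le e^{-\lambda s}V(t)+\int_t^{t+1}\|q\|^2$, and iterating gives
the claims on $V$. Also
$\int_t^{t+1}\|p\|^2\le V(t)+\int_t^{t+1}\|q\|^2$. For the linear
system, use a quadratic Lyapunov function.

(b) This is a one-sided form of Barbalat's lemma. For $0<\tau\le1$ and
$s\in[t-\tau,t]$, the Cauchy--Schwarz inequality gives
$V(t)\le V(s)+c\sqrt\tau$. Average over $s$, let $t\to\infty$, and then
let $\tau\to0$.
\end{proof}

The limit in the next lemma is the cheap control theorem of
\cite{ks,francis}.

\begin{lemma}\label{lem:ric}
Under Assumption~\ref{ass2}, and with $\eps$ as in
Section~\ref{sec:col}, equation \eqref{are} has a unique solution
$P_\alpha>0$ for each $\alpha>0$. It is smooth in $\alpha$ and
satisfies \eqref{ric}.
\end{lemma}

\begin{proof}
Let $A_\eps=A+\eps I$. Since $(A_\eps,B,C)$ is right-invertible and
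minimum-phase,
\[
  \Sigma(s)=\begin{pmatrix}sI-A_\eps&-B\\C&0\end{pmatrix}
\]
has full row rank for $\operatorname{Re}s\ge0$. In particular,
$(A_\eps,B)$ is stabilizable. By linear-quadratic theory, $P_\alpha>0$
exists and is unique, $F=A_\eps-BB\T R_\alpha$ is Hurwitz, and
$x_0\T P_\alpha x_0$ is the minimum of
$\int_0^\infty(\|Cx\|^2+\alpha^{-1}\|u\|^2)$ subject to
$\dot x=A_\eps x+Bu$, $x(0)=x_0$. The implicit function theorem gives
smoothness, and \eqref{are} gives
\[
  F\T R_\alpha'+R_\alpha'F=-C\T C,\qquad
  F\T P_\alpha+P_\alpha F=-C\T C-\alpha P_\alpha BB\T P_\alpha .
\]
Hence $0\le R_\alpha'\le P_\alpha$ and
$\alpha P_\alpha'=R_\alpha'-P_\alpha\le0$.

For the limit it suffices to find, for each $x_0$, inputs in $L_2$
whose outputs are arbitrarily small in $L_2$. Take the trajectory from
$x_0$ under a stabilizing feedback, and let $\hat y(s)$ be the Laplace
transform of its output. By the Smith form, $\Sigma$ has a rational
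right inverse $\Sigma^+$ with no finite pole in
$\operatorname{Re}s\ge0$. For a large fixed $k$ and any $\tau>0$, the
function $(1+\tau s)^{-k}\Sigma^+(s)\binom{0}{\hat y(s)}$ is stable and
strictly proper. It is therefore the transform of a decaying state and
input pair with zero initial state. Subtracting this pair from the
first trajectory leaves the output $(1-(1+\tau s)^{-k})\hat y(s)$. By
Plancherel's theorem and dominated convergence, this output tends to
zero in $L_2$ as $\tau\to0$.
\end{proof}

\end{document}
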